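# Regularizing joint chance constrained problems using graded weights: convergence beyond the relaxed problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study joint chance constrained problems with finitely many scenarios of arbitrary probabilities. The regularization of Adam, Branda, Heitsch and Henrion converges to stationary points of a continuous relaxation. We show that its limits can be spurious for the original problem, even for linear data and strict local minima. We then propose a smooth regularization in which all scenario violations share one constraint, with weights graded by probability. We analyze its basic stationary points, which are those where the shared constraint has zero multiplier or at most one relaxed binary variable is fractional.

If the constraints are affine, or satisfy the Mangasarian–Fromovitz condition on each minimal scenario set, limits of such points are M-stationary for the original problem. They are local minima of the original problem if, in addition, the data are convex with locally Lipschitz gradients and all Lagrange multipliers involve the same scenarios. For nonconvex analytic data satisfying a nondegeneracy condition on the constraints, limits of second-order stationary points are stationary for the original problem. Strict complementarity is never assumed.

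**Keywords:** Chance constrained programming; Regularization; Optimality conditions; M-stationarity; Spurious local minima.

**AMS classification:** 90C15, 90C26, 90C46.

## 1 Introduction

A chance constraint asks that a random system of inequalities hold with probability at least $1-\varepsilon$. When the distribution is discrete, the decision maker has to choose both a decision and the scenarios to be given up. The feasible set is then a finite union of branches, one for each sufficiently probable set of scenarios. A point is locally optimal only if it is locally optimal on every branch containing it.

We first recall the available approaches. Mixed-integer formulations [14] provide global solutions but are expensive. Some local methods keep the combinatorial constraint in their subproblems. These are cardinality constrained quadratic programs in [8] and binary knapsack problems in [3]. The general method of [10] reaches M-stationary points by projecting onto the nonconvex set, which here is again a binary knapsack problem.

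Other methods are purely continuous. Approximations of the indicator or quantile function are studied in [7, 11, 15]. Both [7] and [11] point out the difficulty of passing from local minima of the approximations to local minima of the original problem. For equally likely scenarios, difference of convex algorithms are developed in [13, 18]. The recent paper [13] explains why local minima of a lifted formulation may fail to solve the original problem locally, and gives a sufficient condition excluding this.

The closest work is that of Adam and Branda [1] and of Adam, Branda, Heitsch and Henrion [2]. They relax the binary scenario variables and regularize the result in the spirit of Scholtes [17]. By [2, Theorem 3], under a Mangasarian–Fromovitz type condition, stationary points of the regularized problems converge to stationary points of the *relaxed* problem. For convex data these are local minima of the relaxed problem. Stationarity for the original problem is obtained in [1] only under an additional condition. In [2] it is reported to occur often in computations, and this is conjectured to be an effect of the regularization.

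Our contributions are as follows.

- We show that the regularization of [2] does not have this effect in general. Its strict local minima may converge to a point that is stationary on no minimal branch, even for linear data.
- We introduce a smooth regularization whose basic stationary points have limits that are stationary on a minimal branch (Theorem 1). The only constraint qualification is [2, Assumption 1], including its affine alternative, which [2, Theorem 3] does not cover.
- For convex data with locally Lipschitz gradients, these limits are local minima of the *original* problem, provided that all multipliers involve the same scenarios (Theorem 2).
- For nonconvex $C^2$ data definable in an o-minimal structure, limits of second-order stationary points are stationary on all branches (Theorem 3). Here we assume linearly independent active gradients and a unique worst constraint in each violated scenario.

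To our knowledge, no earlier smooth regularization of this problem is known to have these properties. Several ingredients are borrowed. Relaxing many products by one inequality is standard for complementarity constraints [16]. So is the use of second-order conditions to improve the limits [17]. For cardinality constraints, a different perturbation controls the number of fractional auxiliary variables in [12]. The logarithmic penalty comes from sparse recovery [5], and excluding small nonzero values by negative curvature follows [6]. Curve selection is a standard tool of definable optimization, see for example [4]. The main new device is the grading of the weights by probability, which makes a continuous knapsack condition select a minimal set of scenarios.

Section 2 introduces the problems, Section 3 states the convergence results and Section 4 gives examples. The proofs are in the Appendix.

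## 2 Methodology

### 2.1 Original and relaxed problems

Let scenarios $\xi_1,\dots,\xi_S$ have probabilities $p_i>0$ summing to one, and let $0<\varepsilon<1$. The functions $f$, $h_j$ and $g_{ik}:=g_k(\cdot,\xi_i)$, where $j=1,\dots,J$ and $k=1,\dots,K$, are continuously differentiable on $\mathbb R^n$. We call them the data. With $G_i:=\max_k g_{ik}$ and $p(I):=\sum_{i\in I}p_i$, the original problem reads

$$
\begin{aligned}
&\underset{x}{\text{minimize}}\ f(x)\\
&\text{subject to } p(\{i: G_i(x)\le0\})\ge1-\varepsilon,\quad h_j(x)\le0 .
\end{aligned}\tag{1}
$$

Constraints are always imposed for all values of their indices. With $Y:=\{y\in[0,1]^S: p^\top y\ge1-\varepsilon\}$, the relaxed problem of [2] is

$$
\begin{aligned}
&\underset{x,y}{\text{minimize}}\ f(x)\\
&\text{subject to } y\in Y,\quad y_ig_{ik}(x)\le0,\quad h_j(x)\le0 .
\end{aligned}\tag{2}
$$

The regularization of [2], with the regularizing function proposed there, replaces the product constraints by

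$$
y_i\le e^{-t g_{ik}(x)}\tag{3}
$$

and lets $t\to\infty$.

Let $\bar x$ be feasible for (1). Denote by $I_-$, $I_0$ and $I_+$ the sets of scenarios for which $G_i(\bar x)$ is negative, zero and positive. A set $I$ is *admissible* at $\bar x$ if $I_-\subset I\subset I_-\cup I_0$ and $p(I)\ge1-\varepsilon$. The family of admissible sets that are minimal with respect to inclusion is denoted by $\mathscr I(\bar x)$. Near $\bar x$, the feasible set of (1) is the union of the branches

$$
Z_I:=\{x: G_i(x)\le0\ (i\in I),\ h_j(x)\le0\},\qquad I\in\mathscr I(\bar x).
$$

We write

$$
L(x,\lambda,\mu):=f(x)+\sum_{i,k}\lambda_{ik}g_{ik}(x)+\sum_j\mu_jh_j(x),\qquad \lambda_i:=\sum_k\lambda_{ik},
$$

and $\operatorname{supp}\lambda:=\{i:\lambda_i>0\}$. The function $g_{ik}$ is *active* at $\bar x$ if $i\in I_0$ and $g_{ik}(\bar x)=0$, and $h_j$ is active if $h_j(\bar x)=0$. A *multiplier at $\bar x$* is a pair $(\lambda,\mu)\ge0$ that vanishes outside the active functions and satisfies $\nabla_xL(\bar x,\lambda,\mu)=0$.

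**Definition 1.** A feasible point $\bar x$ of (1) is

- *weakly stationary* if it has a multiplier;
- *M-stationary* if for some $I\in\mathscr I(\bar x)$ it has a multiplier with $\operatorname{supp}\lambda\subset I$;
- *stationary* if for every $I\in\mathscr I(\bar x)$ it has a multiplier with $\operatorname{supp}\lambda\subset I$.

The last notion is the one of [2, Theorem 1], and the name of the second is borrowed from disjunctive programming. Following [2], a feasible point $(\bar x,\bar y)$ of (2) is stationary if $\bar x$ has a multiplier with $\operatorname{supp}\lambda\subset\{i:\bar y_i>0\}$. Such a $\bar y$ exists exactly when $\bar x$ is weakly stationary. Thus, as a statement about $\bar x$, [2, Theorem 3] asserts weak stationarity.

The following is [2, Assumption 1], with its second part in primal form.

**Assumption 1.** One of the following holds at $\bar x$:

- all $g_{ik}$ and $h_j$ are affine;
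- for every $I\in\mathscr I(\bar x)$ there is $d$ such that $\nabla g_{ik}(\bar x)^\top d<0$ for all active $g_{ik}$ with $i\in I$, and $\nabla h_j(\bar x)^\top d<0$ for all active $h_j$.

### 2.2 Graded regularization

For $t>1$ define

$$
\rho_i:=t^{3+p_i},\qquad \omega_t(s):=t^{-3}\log(1+t^2s),\qquad \Phi_t(y,u):=\sum_{i=1}^S\rho_i\log(1+y_i)\,u_i .
$$

The regularized problem is the smooth nonlinear program

$$
\begin{aligned}
&\underset{x,y,u}{\text{minimize}}\ f(x)+\sum_{i=1}^S\omega_t(u_i)\\
&\text{subject to } y\in Y,\quad \Phi_t(y,u)\le1,\\
&\qquad\qquad\ \ g_{ik}(x)\le u_i,\quad u_i\ge0,\quad h_j(x)\le0 .
\end{aligned}\tag{4}
$$

Every feasible point of (2) becomes feasible for (4) on setting $u_i=\max\{G_i(x),0\}$. We use only two properties of the weights: $\rho_i/t^3\to\infty$, and $\rho_i/\rho_m\to0$ whenever $p_i<p_m$. Any positive weights with these properties may be used instead.

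Each ingredient has one task. Concavity in $y$ drives $y$ to a vertex of $Y$. The weights remove the multipliers of scenarios that are kept but not needed. The term $\omega_t$ attracts $x$ towards scenarios that are given up but nearly satisfied.

A feasible point of (4) is *stationary* if there are nonnegative multipliers $\alpha$ for $\Phi_t\le1$, $\sigma$ for $p^\top y\ge1-\varepsilon$, $\lambda_{ik}$ for $g_{ik}\le u_i$ and $\mu_j$ for $h_j\le0$, each vanishing when its constraint is inactive, such that

$$
\|\nabla_xL(x,\lambda,\mu)\|\le t^{-3},\tag{5a}
$$

$$
\lambda_i\le\omega_t'(u_i)+\alpha\rho_i\log(1+y_i),\quad\text{with equality if }u_i>0,\tag{5b}
$$

$$
\frac{\alpha\rho_iu_i}{1+y_i}\le\sigma p_i\ \text{ if }y_i>0,\qquad \frac{\alpha\rho_iu_i}{1+y_i}\ge\sigma p_i\ \text{ if }y_i<1 .\tag{5c}
$$

These are the Karush–Kuhn–Tucker (KKT) conditions, with a residual allowed in (5a).

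**Definition 2.** A stationary point of (4) is *basic* if $\alpha=0$ or if at most one component of $y$ is fractional, that is, lies in $(0,1)$.

The next two results show that basic stationary points are the natural output of local minimization, and that the regularization loses no strict local minimum. All limits below are taken along a sequence $t\to\infty$. By Lemma 2 in the Appendix, the limit $\bar x$ is always feasible for (1).

**Proposition 1.** *Let $(x^t,y^t,u^t)$ be local minima of (4) with $x^t\to\bar x$, and let Assumption 1 hold at $\bar x$. Then they are basic stationary points for all large $t$.*

**Proposition 2.** *For every strict local minimum $\bar x$ of (1) there are local minima $(x^t,y^t,u^t)$ of (4), defined for all large $t$, with $x^t\to\bar x$.*

## 3 Convergence analysis

### 3.1 General data

**Theorem 1.** *Let $(x^t,y^t,u^t)$ be basic stationary points of (4) with $x^t\to\bar x$, and let Assumption 1 hold at $\bar x$. Then $\bar x$ is M-stationary for the original problem (1). If also $y^t\to\bar y$, then $(\bar x,\bar y)$ is stationary for (2).*

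Example 5 shows that M-stationarity cannot be replaced by stationarity for general smooth data. This applies to every regularization with the property of Proposition 2, even if only its local minima are considered.

### 3.2 Convex data

**Assumption 2.** All multipliers at $\bar x$ have the same set $\operatorname{supp}\lambda$.

This holds if the multiplier is unique, and in particular if the active gradients are linearly independent. It allows nonunique multipliers, as well as active scenarios with zero multipliers.

**Theorem 2.** *In the setting of Theorem 1, let the data be convex with locally Lipschitz gradients, and let Assumption 2 hold at $\bar x$. Then $\bar x$ is a stationary point and a local minimum of the original problem (1).*

For a strictly convex objective we obtain an exact description of the limits.

**Corollary 1.** *Let the data be convex with locally Lipschitz gradients, let $f$ be strictly convex, and let Assumptions 1 and 2 hold at all feasible points of (1). Then $\bar x$ is a local minimum of (1) if and only if there are basic stationary points of (4) with $x^t\to\bar x$.*

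### 3.3 Nonconvex definable data

For $C^2$ data, we call a stationary point of (4) *second-order stationary* if the Hessian of the Lagrangian of (4) is positive semidefinite on the subspace orthogonal to the gradients of all active constraints. This is the weak form of the second-order necessary condition.

We call the data *definable near $\bar x$* if their restrictions to some ball around $\bar x$ are definable in one o-minimal structure on the real field [9]. Real analytic data have this property, and so do semialgebraic data.

**Assumption 3.** The data are $C^2$, and the gradients of the functions active at $\bar x$ are linearly independent. For each $i\in I_+$, exactly one $k$ satisfies $g_{ik}(\bar x)=G_i(\bar x)$.

The last requirement is automatic for individual chance constraints, where $K=1$.

**Theorem 3.** *Let $(x^t,y^t,u^t)$ be second-order stationary points, or local minima, of (4) with $x^t\to\bar x$. Let Assumption 3 hold at $\bar x$, and let the data be definable near $\bar x$. Then $\bar x$ is a stationary point of the original problem (1).*

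## 4 Examples

There are no constraints $h_j$ in this section.

### 4.1 The regularization has to be changed

For $y>0$, the substitution $y_i=e^{-tu_i}$ turns $y\in Y$ and (3) into

$$
g_{ik}(x)\le u_i,\qquad u_i\ge0,\qquad \sum_ip_ie^{-tu_i}\ge1-\varepsilon.\tag{6}
$$

In the next two examples, the active gradients of (6) form a basis and all their multipliers are positive. The given points are therefore strict local minima of the regularized problem of [2].

**Example 1.** Let $G_1=x_1$, $G_2=x_2$, $p=(\frac13,\frac23)$, $\varepsilon=\frac13$ and $f=-\frac12x_1-x_2$. Take $x=u=(0,t^{-1}\log2)$. The multipliers are $\frac12$ and $1$ for the scenario constraints, $\frac12$ for $u_1\ge0$, and $3/t$ for the last constraint in (6). The limit is the origin, where $\mathscr I(0)=\{\{2\}\}$ and the only multiplier has support $\{1,2\}$. Hence the limit is not M-stationary.

**Example 2.** Equal probabilities do not help. Let $G_1=x_3+|x_1|$ and $G_2=x_3+|x_2|$, each written as the maximum of two linear functions. Let $p=(\frac12,\frac12)$, $\varepsilon=\frac12$ and $f=-x_3-\frac14(x_1+x_2)$. Take $x_1=x_2=0$ and $x_3=u_1=u_2=t^{-1}\log2$. The multipliers are $\frac38$ and $\frac18$ in each scenario, and $2/t$ for the last constraint. At the origin the minimal sets are singletons, while every multiplier has support $\{1,2\}$. Again the limit is not M-stationary.

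Both examples have linear data and satisfy Assumptions 1 and 2 at the origin. So Theorems 1 and 2 fail for the regularization (3), even for its strict local minima.

### 4.2 Role of the assumptions

**Example 3 (basic points are needed).** Let $G_1=x_1$, $G_2=x_2$, $p=(\frac12,\frac12)$, $\varepsilon=\frac12$ and $f=-x_1-x_2$. Take $y=(\frac12,\frac12)$ and $x=u=(s,s)$, where $2\rho_1s\log\frac32=1$. Then (5) holds with $\lambda=(1,1)$ and with $\alpha,\sigma>0$ determined by (5b) and (5c). These stationary points are not basic, and their limit is not M-stationary.

**Example 4 (Assumption 2 cannot be dropped).** Split the second scenario of Example 1 into two identical scenarios of probability $\frac13$. Take $y=(1,1,0)$, $x=(0,s)$ and $u=(0,s,s)$, where $\rho_1s\log2=1$. For $t\ge2$, conditions (5) hold with

$$
\lambda=\left(\tfrac12,\,1-\omega_t'(s),\,\omega_t'(s)\right),\qquad \alpha\rho_1\log2=1-2\omega_t'(s),\qquad \sigma=3\alpha\rho_1s .
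$$

These points are basic. Their limit is not a local minimum of (1), because $f$ decreases along $(1,0)$ on the branch $\{2,3\}$.

**Example 5 (smoothness alone is not enough).** Keep the constraints of Example 3 and let $f=-x_1+\zeta(x_2)$, where $\zeta(s)=e^{-1/s^2}\sin(1/s)$ and $\zeta(0)=0$. The function $\zeta$ is $C^\infty$ and has strict local minimizers $s_l\downarrow0$. The points $(0,s_l)$ are strict local minima of (1). By a diagonal argument, every regularization with the property of Proposition 2 has local minima converging to the origin. Assumption 3 holds there, but the only multiplier is $(1,0)$, so stationarity fails on the branch $\{2\}$.

## Conclusions

Under the constraint qualification of [2], limits of basic stationary points of the graded regularization are M-stationary for the original problem, whatever the scenario probabilities. Under the additional hypotheses of Theorem 2 they are local minima, and under those of Theorem 3 they are stationary. The results are asymptotic. We have not tested the method numerically, and the practical choice of the weights remains to be studied.

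## A A result on perturbed stationary points of definable problems

We use three standard facts about o-minimal structures [9].

1. Sets and functions described by first-order formulas in definable objects, including derivatives, are definable.
2. A definable function on $(0,s_0)$ is $C^1$ and monotone on some interval $(0,s_1)$.
3. If $W$ is definable and $\bar w\in\operatorname{cl}W\setminus W$, there is a definable curve in $W$ tending to $\bar w$.

**Lemma 1.** *Let $f$ and finitely many functions $c_a$ be $C^2$ and definable near $\bar x$. Let $c_a(\bar x)=0$, and let the gradients $\nabla c_a(\bar x)$ be linearly independent. Fix a nonempty index set $B$ and $C>0$, and put*

$$
\ell(x,\nu):=f(x)+\sum_a\nu_ac_a(x),\qquad \theta(x,\nu):=\sum_{a\in B}\nu_ac_a(x).
$$

*Let $W$ be the set of pairs $(x,\nu)$, with $x$ in a small ball around $\bar x$, such that*

- *(i) $\nu_a>0$ and $c_a(x)>0$ for $a\in B$;*
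- *(ii) $\|\nabla_x\ell\|\le C\theta$, and $|c_a(x)|\le C\theta$ for $a\notin B$;*
- *(iii) $d^\top\nabla_x^2\ell\,d\ge-C\theta\|d\|^2$ whenever $\nabla c_a(x)^\top d=0$ for all $a\notin B$.*

*Then $\operatorname{cl}W$ contains no point $(\bar x,\bar\nu)$ with $\bar\nu_a=0$ for all $a\in B$.*

*Proof.* Suppose it does. The set $W$ is definable and does not contain $(\bar x,\bar\nu)$. Hence a definable curve $(x(s),\nu(s))$ in $W$ tends to this point as $s\downarrow0$. Parametrize the curve by its $\ell_1$ distance from the limit. For small $s$ its coordinates are $C^1$ and monotone, so $\dot x$ and $\dot\nu$ are bounded.

Let $\gamma(s)>0$ be definable and tend to zero. Then $\dot\gamma>0$ for small $s$. The ratio $\dot\gamma/\gamma$ has a limit, which is infinite because $\log\gamma\to-\infty$. Thus $\gamma=o(\dot\gamma)$. Moreover, if $\beta$ is definable and $|\beta|\le C\gamma$, then $\dot\beta=O(\dot\gamma)$. Indeed, $\dot\beta/\dot\gamma$ has a limit in $[-\infty,\infty]$, and by l'Hôpital's rule it equals the limit of $\beta/\gamma$.

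Write $\dot c_a$ for the derivative of $c_a(x(s))$. Applying the first observation to $\theta$, and to $\nu_a$ and $c_a$ for $a\in B$, gives $D:=\sum_{a\in B}\dot\nu_a\dot c_a>0$ and

$$
\theta=o(\dot\theta),\qquad \dot\theta=\sum_{a\in B}\dot\nu_a\dot c_a\Big(\frac{c_a}{\dot c_a}+\frac{\nu_a}{\dot\nu_a}\Big)=o(D).\tag{7}
$$

In particular $\dot\theta\to0$, since $D$ is bounded. Let $H:=\nabla_x^2\ell$ along the curve. The second observation and (ii) give $\dot c_a=O(\dot\theta)$ for $a\notin B$, and

$$
H\dot x+\sum_a\dot\nu_a\nabla c_a=O(\dot\theta).
$$

Multiplying by $\dot x$ yields $\dot x^\top H\dot x=-D+O(\dot\theta)$.

By linear independence there is $e=O(\dot\theta)$ with $\nabla c_a^\top e=\dot c_a$ for all $a\notin B$. The bounded vector $d:=\dot x-e$ may be used in (iii), and $d^\top Hd=-D+O(\dot\theta)$. Therefore $D\le O(\dot\theta)+O(\theta)$, which contradicts (7). □

## B Proofs

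We begin with three lemmas.

**Lemma 2.** *Let $(x^t,y^t,u^t)$ be feasible for (4) with $x^t\to\bar x$. Then $\bar x$ is feasible for (1), and $(\bar x,\bar y)$ is feasible for (2) for every cluster point $\bar y$ of $y^t$.*

*Suppose further that $y^t=y$ is constant, that it has at most one fractional component, and that*

$$
p^\top y=1-\varepsilon,\qquad G_i(x^t)=u_i^t>0\ \text{ whenever }y_i<1.\tag{8}
$$

*Then $I^*:=\{i:y_i>0\}$ is admissible at $\bar x$, and $u_i^t=o(t^{-3})$ for $i\in I^*$. If $I\subsetneq I^*$ is admissible, then $y$ has a fractional component $y_m$, we have $m\in I$, and $\rho_i=o(\rho_m)$ for all $i\in I^*\setminus I$.*

*Proof.* If $G_i(\bar x)>0$, then $u_i^t$ stays away from zero, so $\Phi_t\le1$ forces $y_i^t\to0$. This proves both feasibility claims.

For $i\in I^*$, the same inequality gives $u_i^t=O(1/\rho_i)=o(t^{-3})$, and hence $G_i(\bar x)\le0$. For $i\notin I^*$, (8) gives $G_i(\bar x)\ge0$. Since $p(I^*)\ge p^\top y$, the set $I^*$ is admissible.

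If $y$ is binary, then $p(I^*)=1-\varepsilon$ and no proper subset is admissible. Otherwise,

$$
p(I^*)-p_m=1-\varepsilon-p_my_m<1-\varepsilon .
$$

An admissible subset of $I^*$ therefore contains every $i\in I^*$ with $p_i\ge p_m$. The omitted scenarios have $p_i<p_m$, and so $\rho_i=o(\rho_m)$. □

**Lemma 3.** *Let $y\in Y$, $u\ge0$ and $\Phi_t(y,u)=1$. Let (5c) hold with $\alpha>0$, $\sigma\ge0$ and $\sigma(p^\top y-1+\varepsilon)=0$. Then $p^\top y=1-\varepsilon$, and $u_i>0$ whenever $y_i<1$. If $y$ has two fractional components, there is a vector $b$ supported on them with*

$$
p^\top b=0,\qquad \nabla_y\Phi_t^\top b=0,\qquad b^\top\nabla_y^2\Phi_t\,b<0 .
$$

*In particular, second-order stationary points of (4) are basic.*

*Proof.* Some $i$ has $y_iu_i>0$, so the first part of (5c) gives $\sigma>0$. Complementarity and the second part of (5c) give the first two claims.

Let $y_i$ and $y_l$ be fractional, and let $b$ have the two nonzero entries $b_i=1/p_i$ and $b_l=-1/p_l$. Then $p^\top b=0$. Since (5c) holds with equality at $i$ and $l$, we also have $\nabla_y\Phi_t^\top b=0$. The Hessian $\nabla_y^2\Phi_t$ is diagonal, and its entries at $i$ and $l$ are negative because $u_i,u_l>0$.

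At a stationary point with $\alpha>0$, the direction changing only $y$, by $b$, would therefore violate the second-order condition. □

**Lemma 4.** *In the setting of Theorem 1, at least one of the following holds.*

- *(a) The point $\bar x$ has a multiplier with $\lambda=0$.*
- *(b) Along a subsequence, all hypotheses of Lemma 2 hold, and the sets of active constraints and of positive multipliers of (4) are constant. For every $I\in\mathscr I(\bar x)$ with $I\subset I^*$, there is a multiplier at $\bar x$ with $\operatorname{supp}\lambda\subset I$. Under the second part of Assumption 1, the sequence $(\lambda^t,\mu^t)$ is bounded.*

*Proof.* Pass to a subsequence on which the sets of active constraints and of positive multipliers are constant. Every $h_j$ with $\mu_j^t>0$ is then active at $\bar x$. Note that $0<\omega_t'\le1/t$ on $[0,\infty)$.

*The case $\alpha^t=0$.* By (5b), $\lambda^t\to0$, so

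$$
\nabla f(x^t)+\sum_j\mu_j^t\nabla h_j(x^t)\to0 .
$$

For affine constraints, (a) follows because finitely generated cones are closed. Otherwise, multiplying by a direction $d$ from Assumption 1 shows that $\mu^t$ is bounded, and (a) follows by taking a limit.

*The case $\alpha^t>0$.* Now $\Phi_t=1$ and Lemma 3 applies. If $u_i^t>0$, then $\lambda_i^t>0$ by (5b), and so $G_i(x^t)=u_i^t$. Only finitely many $y\in Y$ satisfy $p^\top y=1-\varepsilon$ and have at most one fractional component. We may thus assume that $y^t=y$, and all hypotheses of Lemma 2 hold. If $i\in I^*$ and $\lambda_{ik}^t>0$, then $g_{ik}(x^t)=u_i^t\to0$, so $g_{ik}$ is active at $\bar x$.

Fix $I\in\mathscr I(\bar x)$ with $I\subset I^*$. For $i\notin I^*$, (5b) gives

$$
\lambda_i^t=\omega_t'(u_i^t)=\frac{1}{t(1+t^2u_i^t)}\to0.\tag{9}
$$

If $I\ne I^*$, take $m\in I$ from Lemma 2. Since $u_m^t>0$, (5b) gives $\lambda_m^t\ge\alpha^t\rho_m\log(1+y_m)$. Using (5b) once more,

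$$
\lambda_i^t\le\frac1t+\frac{\rho_i\log2}{\rho_m\log(1+y_m)}\,\lambda_m^t=o(1+\lambda_m^t),\qquad i\in I^*\setminus I.\tag{10}
$$

Suppose that the second part of Assumption 1 holds, and put $\Lambda^t:=\sum_{i\in I}\lambda_i^t+\sum_j\mu_j^t$. Multiply $\nabla_xL$ by the direction $d$ belonging to $I$. By (5a), (9) and (10), we get $c\Lambda^t\le O(1)+o(\Lambda^t)$ for some $c>0$. Hence $\Lambda^t$ is bounded and $\lambda_i^t\to0$ for $i\notin I$. Any cluster point of $(\lambda^t,\mu^t)$ is the required multiplier.

Suppose instead that the constraints are affine. We first show that $\lambda_m^t$ is bounded when $I\ne I^*$. Fix one member $t_0$ of the subsequence and put $d:=x^{t_0}-\bar x$. For $i\in I^*$ and $\lambda_{ik}^t>0$ we have $\nabla g_{ik}^\top d=u_i^{t_0}\ge0$. For $\mu_j^t>0$ we have $\nabla h_j^\top d=0$. Thus (5a) and (9) give

$$
\lambda_m^t\,u_m^{t_0}\le-\nabla f(x^t)^\top d+o(1).
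$$

Since $u_m^{t_0}>0$, the sequence $\lambda_m^t$ is bounded.

It now follows from (9) and (10) that $\lambda_i^t\to0$ for all $i\notin I$. So $-\nabla f(\bar x)$ lies in the closure of the cone generated by the gradients of the active $h_j$ and of the active $g_{ik}$ with $i\in I$. This cone is closed, which gives the multiplier. □

*Proof of Theorem 1.* In case (a) of Lemma 4, both claims are immediate. In case (b), the admissible set $I^*$ contains a minimal admissible set $I$, and there is a multiplier supported in $I$. If $y^t\to\bar y$, then $\bar y=y$ and $I\subset\{i:\bar y_i>0\}$. □

**Preparation for Theorems 2 and 3.** In the setting of Theorem 1, suppose that $\bar x$ is not stationary. Then case (b) of Lemma 4 holds, and we work along its subsequence. Moreover,

$$
B:=I_0\setminus I^*\ne\emptyset,
$$

since otherwise $I^*$ would contain every member of $\mathscr I(\bar x)$. For $i\in B$ we have $u_i^t=G_i(x^t)\to0$, and (9) gives

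$$
t^3\lambda_i^tu_i^t=\frac{t^2u_i^t}{1+t^2u_i^t}.\tag{11}
$$

Define

$$
L_t:=f+\sum_{i\in I^*\cup B}\sum_k\lambda_{ik}^tg_{ik}+\sum_j\mu_j^th_j .
$$

Every constraint function with a positive coefficient in $L_t$ is active at $\bar x$. The omitted scenarios are those in $I_+$, and for them (9) gives $\lambda_i^t=O(t^{-3})$. Therefore

$$
L_t(\bar x)=f(\bar x),\qquad \nabla L_t(x^t)=O(t^{-3}).\tag{12}
$$

*Proof of Theorem 2.* Suppose that $\bar x$ is not stationary. Let $(\bar\lambda,\bar\mu)$ be a multiplier with $\operatorname{supp}\bar\lambda\subset I^*$. We shall construct another multiplier whose support contains $B$.

By convexity, $\bar x$ minimizes $L(\cdot,\bar\lambda,\bar\mu)$. Together with Lemma 2, this gives

$$
f(x^t)\ge f(\bar x)-\sum_{i\in I^*}\bar\lambda_iu_i^t=f(\bar x)-o(t^{-3}).
$$

The function $L_t$ is convex, and $L_t(x^t)\ge f(x^t)+\sum_{i\in B}\lambda_i^tu_i^t$. By (12), every sequence $z^t\to\bar x$ therefore satisfies

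$$
L_t(z^t)\ge f(\bar x)+\sum_{i\in B}\lambda_i^tu_i^t-o(t^{-3}).\tag{13}
$$

Take first $z^t=\bar x$. Then $\lambda_i^tu_i^t=o(t^{-3})$ for $i\in B$. By (11), $t^2u_i^t\to0$, and by (9), $t\lambda_i^t\to1$. Along a subsequence, $t\lambda_{ik}^t\to\kappa_{ik}\ge0$ with $\sum_k\kappa_{ik}=1$ for each $i\in B$. Here $\kappa_{ik}>0$ only for active $g_{ik}$. Put

$$
w:=\sum_{i\in B}\sum_k\kappa_{ik}\nabla g_{ik}(\bar x).
$$

Let $Q$ be the cone generated by $\nabla f(\bar x)$ and by the gradients at $\bar x$ of the active $h_j$ and of the active $g_{ik}$ with $i\in I^*$. Let $d$ satisfy $q^\top d\le0$ for all $q\in Q$. Then

$$
\nabla L_t(\bar x)^\top d\le t^{-1}\big(w^\top d+o(1)\big).
$$

The gradients $\nabla L_t$ have a common Lipschitz constant near $\bar x$, because either the multipliers are bounded or the constraints are affine. For fixed $s>0$ and $z^t=\bar x+sd/t$, we obtain

$$
L_t(z^t)\le f(\bar x)+t^{-2}\big(s\,w^\top d+Cs^2+o(1)\big),
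$$

with $C$ independent of $s$. Comparison with (13) gives $s\,w^\top d+Cs^2\ge0$ for all $s>0$. Hence $w^\top d\ge0$.

By Farkas' lemma, $-w\in Q$. Thus $w+\tau\nabla f(\bar x)+q=0$, where $\tau\ge0$ and $q$ is a nonnegative combination of the constraint gradients generating $Q$. Add this identity to $\nabla_xL(\bar x,\bar\lambda,\bar\mu)=0$ and divide by $1+\tau$. The result is a multiplier whose support contains $B$. Since $\operatorname{supp}\bar\lambda$ is disjoint from $B$, this contradicts Assumption 2.

So $\bar x$ is stationary. By convexity it minimizes $f$ on every $Z_I$ with $I\in\mathscr I(\bar x)$. These branches cover the feasible set near $\bar x$, so $\bar x$ is a local minimum. This last step is the argument of [2, Theorem 5]. □

*Proof of Proposition 1.* We also prove that, under Assumption 3, the points are second-order stationary for large $t$. It suffices to show that every subsequence has a further subsequence along which the claims hold.

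Since $\omega_t$ is strictly increasing, local minimality gives $u_i^t=\max\{G_i(x^t),0\}$. For large $t$ and $i\notin I_+$, the equality $g_{ik}(x^t)=u_i^t$ therefore implies that $g_{ik}$ is active at $\bar x$. We may assume that one of the following two cases holds for all $t$.

*Case 1: there are $y'\in Y$ arbitrarily close to $y^t$ with $\Phi_t(y',u^t)<1$.* For such $y'$ close enough, $(x^t,y',u^t)$ is a local minimum of (4) at which $\Phi_t\le1$ is inactive. Hence $(x^t,u^t)$ is a local minimum of the reduced problem obtained by deleting this constraint and the variable $y$.

The reduced problem has affine constraints or satisfies the Mangasarian–Fromovitz condition. For the latter, combine a direction $d$ from Assumption 1 with a large increase of all $u_i$. Its KKT multipliers give (5) with $\alpha=\sigma=0$.

*Case 2: $\Phi_t(y^t,u^t)=1$ and $y^t$ is a local minimum of $\Phi_t(\cdot,u^t)$ on $Y$.* Since $Y$ is a polytope, (5c) holds with $\alpha=1$ and some complementary $\sigma'\ge0$. By Lemma 3 and local minimality, $y^t$ has at most one fractional component. Along a subsequence, $y^t=y$ is constant and all hypotheses of Lemma 2 hold.

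The reduced problem is now (4) with $y$ fixed. Under the first part of Assumption 1 its constraints are affine. Under the second part, choose $I\in\mathscr I(\bar x)$ with $I\subset I^*$. Scale the corresponding $d$ so that the directional derivatives in Assumption 1 are at most $-2$. Define a direction $v$ for $u$ by

$$
v_i=\begin{cases}-1&\text{if } i\in I,\ u_i^t>0,\\ \delta_t&\text{if } i\in I,\ u_i^t=0,\\ C&\text{if } i\notin I,\end{cases}
$$

where $C$ is a large constant and $\delta_t>0$ is sufficiently small.

For large $t$ we have $\nabla_u\Phi_t^\top v<0$. If $I=I^*$, this holds because some $i\in I^*$ has $u_i^t>0$. Otherwise the negative term of scenario $m$ dominates, by Lemma 2. All other active constraints also decrease strictly along $(d,v)$, so the Mangasarian–Fromovitz condition holds. Under either part of Assumption 1, the reduced problem thus has KKT multipliers $(\alpha,\lambda,\mu)$. With $\sigma:=\alpha\sigma'$ they satisfy (5), and the point is basic.

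*Second-order stationarity.* Let Assumption 3 hold. In either reduced problem, consider a vanishing linear combination of the active constraint gradients. For $i\in I_+$, the variable $u_i$ occurs in only one active constraint; in Case 2 this uses $y_i=0$. The coefficient of that constraint is therefore zero. The $x$-component and Assumption 3 then remove the coefficients of all $g_{ik}$ and $h_j$. In Case 2, a component $u_i$ with $y_iu_i^t>0$ removes the coefficient of $\Phi_t$. The coefficients of the bounds $u_i\ge0$ then vanish as well.

The active gradients are thus linearly independent, and the second-order necessary condition holds for the reduced problem. It carries over to (4). In Case 1 the Lagrangian does not depend on $y$, and in Case 2 every direction tangent to all active constraints leaves $y$ unchanged. □

*Proof of Theorem 3.* Assumption 3 implies the second part of Assumption 1. By the preceding proof, it suffices to consider second-order stationary points. These are basic by Lemma 3. Suppose that $\bar x$ is not stationary, and use the preparation above. By Lemma 4 we may assume that $(\lambda^t,\mu^t)$ converges.

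For $i\in B$, choose $k_i$ with $g_{ik_i}(x^t)=u_i^t$ and put $c_i:=g_{ik_i}$. Complete these functions to a family $(c_a)$ by adding

- $g_{ik}-g_{ik_i}$, for $i\in B$ and $k\ne k_i$ with $g_{ik}(x^t)=u_i^t$;
- $g_{ik}$, for $i\in I^*$ with $g_{ik}(x^t)=u_i^t$;
- $h_j$, for $h_j(x^t)=0$.

All $c_a$ vanish at $\bar x$, and their gradients there are linearly independent. We can write $L_t=f+\sum_a\nu_a^tc_a$, where $\nu^t$ converges and $\nu_i^t=\lambda_i^t\to0$ for $i\in B$. By Lemma 2, $c_a(x^t)=o(t^{-3})$ for $a\notin B$.

Let $d$ satisfy $\nabla c_a(x^t)^\top d=0$ for all $a\notin B$. Keep $y$ fixed, and change $u$ in the direction $v$ given by

$$
v_i=0\ \ (i\in I^*),\qquad v_i=\nabla c_i(x^t)^\top d\ \ (i\in B),\qquad v_i=\nabla G_i(x^t)^\top d\ \ (i\in I_+).
$$

For $i\in I_+$, the function $G_i$ is smooth near $\bar x$ by Assumption 3. Since $y_i=0$ outside $I^*$, this direction is tangent to all active constraints of (4). The second-order condition, the inequality $\omega_t''<0$ and the bound $\lambda_i^t=O(t^{-3})$ on $I_+$ give

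$$
d^\top\nabla^2L_t(x^t)\,d\ge\sum_{i\in B}\frac{t\,v_i^2}{(1+t^2u_i^t)^2}-Ct^{-3}\|d\|^2 ,\tag{14}
$$

with $C$ independent of $t$ and $d$.

By linear independence, for each $i\in B$ there are such directions $d$, bounded in $t$, with $v_i=1$. The left-hand side of (14) is then bounded, so $t^2u_i^t\to\infty$. By (11), the quantity

$$
\theta^t:=\sum_{i\in B}\nu_i^tc_i(x^t)=\sum_{i\in B}\lambda_i^tu_i^t
$$

satisfies $t^3\theta^t\to|B|\ge1$. In view of (12) and (14), the pairs $(x^t,\nu^t)$ satisfy conditions (i)–(iii) of Lemma 1 with one constant for all large $t$. Their limit contradicts that lemma. □

*Proof of Proposition 2.* Let $U$ be a closed ball around $\bar x$ on which $\bar x$ is the unique global minimum of (1). Add the constraint $x\in U$ to (4). The point with $x=\bar x$, $u_i=\max\{G_i(\bar x),0\}$ and $y$ the indicator vector of $I_-\cup I_0$ is feasible. Its objective value tends to $f(\bar x)$.

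The objective is coercive in $u$, so a global minimum $(x^t,y^t,u^t)$ exists. Since $\omega_t\ge0$, we have $\limsup f(x^t)\le f(\bar x)$. By Lemma 2, every cluster point of $x^t$ is feasible for (1), and hence equals $\bar x$. For large $t$, the point $x^t$ thus lies in the interior of $U$, and $(x^t,y^t,u^t)$ is a local minimum of (4). □

*Proof of Corollary 1.* Limits of basic stationary points are local minima by Theorem 2. Conversely, a local minimum $\bar x$ is the unique minimizer of the strictly convex function $f$ on each convex branch $Z_I$ with $I\in\mathscr I(\bar x)$. It is therefore a strict local minimum, and Propositions 2 and 1 apply. □

## References

[1] L. Adam and M. Branda. Nonlinear chance constrained problems: Optimality conditions, regularization and solvers. *J. Optim. Theory Appl.*, 170(2):419–436, 2016.

[2] L. Adam, M. Branda, H. Heitsch, and R. Henrion. Solving joint chance constrained problems using regularization and Benders' decomposition. *Ann. Oper. Res.*, doi:10.1007/s10479-018-3091-9. Statement numbers refer to the version of July 16, 2018.

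[3] X. Bai, J. Sun, and X. Zheng. An augmented Lagrangian decomposition method for chance-constrained optimization problems. *INFORMS J. Comput.*, 33(3), 2021.

[4] J. Bolte, A. Hochart, and E. Pauwels. Qualification conditions in semi-algebraic programming. arXiv:1705.08219.

[5] E. J. Candès, M. B. Wakin, and S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.*, 14:877–905, 2008.

[6] X. Chen, F. Xu, and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.*, 32(5):2832–2852, 2010.

[7] Y. Cui, J. Liu, and J.-S. Pang. Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175.

[8] F. E. Curtis, A. Wächter, and V. M. Zavala. A sequential algorithm for solving nonlinear optimization problems with chance constraints. *SIAM J. Optim.*, 28(1):930–958, 2018.

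[9] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84(2):497–540, 1996.

[10] X. Jia, C. Kanzow, P. Mehlitz, and G. Wachsmuth. An augmented Lagrangian method for optimization problems with structured geometric constraints. *Math. Program.*, 199:1365–1415, 2023.

[11] R. Kannan and J. Luedtke. A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. arXiv:1812.07066.

[12] S. Lämmel and V. Shikhman. Extended convergence analysis of the Scholtes-type regularization for cardinality-constrained optimization problems. arXiv:2212.14577.

[13] Z. Li, N. Jiang, and R. Jiang. Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129.

[14] J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.*, 19(2):674–699, 2008.

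[15] A. Peña-Ordieres, J. R. Luedtke, and A. Wächter. Solving chance-constrained problems via a smooth sample-based nonlinear approximation. arXiv:1905.07377.

[16] D. Ralph and S. J. Wright. Some properties of regularization and penalization schemes for MPECs. *Optim. Methods Softw.*, 19(5):527–556, 2004.

[17] S. Scholtes. Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.*, 11(4):918–936, 2001.

[18] P. Wang, R. Jiang, Q. Kong, and L. Balzano. A proximal DC algorithm for sample average approximation of chance constrained programming. arXiv:2301.00423.
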